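# How Much Relaxation Multilevel MGRIT Needs on the Imaginary Axis

Claude

*Autonomous unpublished manuscript*

**Summary.** Weighted relaxation accelerates multigrid reduction in time (MGRIT), and two-level bounds indicate that it can also give convergence for imaginary spatial eigenvalues. We determine how much relaxation the multilevel method needs for such eigenvalues. We consider linear V-cycles with levels $0,\dots,L$, coarsening factor $m$ and real scalar weights. All levels use the same A-stable Runge–Kutta scheme, assumed to damp every nonzero imaginary eigenvalue, including infinity. Convergence is understood uniformly in the number $N$ of time points.

If the order $p$ is even, no weights give convergence on the whole imaginary axis. If $p$ is odd, let $q$ be the dispersion order and $\beta=p(p+1)/(2(q-p))$. For weights in $[0,1]$, a total weight of $Km^{\beta\ell}$ on level $\ell$, with $K$ a large constant, gives convergence for every dissipative spatial operator, and the exponent $\beta$ cannot be lowered. For arbitrary real weights, the number of sweeps must still grow exponentially in $L$.

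For backward Euler and $m=2$, using $2^{\ell+1}$ sweeps on level $\ell$ gives the best possible convergence factor, $1-2^{-L}$. In contrast, the standard FCF V-cycle amplifies some errors by a factor exponential in $N$, even when it is fully coarsened.

**Keywords:** parallel-in-time, multigrid-reduction-in-time, weighted relaxation, variable V-cycle, hyperbolic problems

## 1 Introduction

Multigrid reduction in time (MGRIT) [2] computes many time-steps at once by combining parallel relaxation with corrections from coarser time grids. Its coarse operators are usually obtained by rediscretization, that is, by calling the same time-stepping routine with a larger step. This works well for diffusion. It works much less well for advection and waves, whose spatial eigenvalues lie on or near the imaginary axis.

The two-level method is well understood [3,4]. On the imaginary axis, its long-time convergence factor often exceeds one [5,6]. De Sterck and coauthors [7,8], building on ideas from spatial multigrid [9], traced the difficulty to smooth characteristic components, distinguished dissipative from dispersive discretizations, and designed modified coarse operators. Sugiyama, Schroder, Southworth and Friedhoff [1] instead kept rediscretization and introduced weights into the relaxation. They noted that backward Euler was the only scheme known to them to converge on the imaginary axis, and their plots of a two-level bound show that under-relaxation adds a third-order scheme.

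Much less is known with more levels. Hessenthaler et al. [10] derived multilevel error propagators and observed that convergence for the wave equation deteriorates as levels are added. In [1], weights reduce the multilevel iteration counts for advection by about a fifth, but the counts keep growing with the problem size. This leaves open whether some choice of weights, possibly level-dependent and of higher degree, makes the V-cycle converge on the imaginary axis for any number of levels.

In this work, we answer that question for A-stable schemes that strictly damp all nonzero imaginary eigenvalues, including infinity. Convergence is meant uniformly in the number of time points, as in the two-level theory. No bounded number of sweeps per level suffices, whatever the real weights. For a scheme of odd order, sweep counts that grow geometrically with the level do suffice, and for weights in $[0,1]$ we find the exact growth rate. The rate comes from a competition between two effects. The coarse levels make a phase error, which amplifies smooth modes. The only margin against this is the weak dissipation of the finest level, so relaxation must damp each mode before it reaches a level whose phase error is too large.

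Section 2 derives a multilevel convergence bound and the sufficient condition (Theorem 2). Section 3 proves the necessary conditions (Theorem 3). Section 4 applies them to particular schemes. It also shows that, for backward Euler and any dissipative operator, a cycle without a coarsest-grid solve reaches a fixed tolerance in $O(N^{2/3}\log N)$ sequential steps. Finally, it proves that the standard fully coarsened V-cycle with backward Euler and $m=2$ is unstable for advection (Theorem 4).

Several ingredients are borrowed. Increasing the number of sweeps on coarser levels is the variable V-cycle of elliptic multigrid [11]. Repeated CF-sweeps appear as overlap in [12], and truncated coarsest-grid solves appear in [13]. Parts (a) and (b) of Theorem 3 are multilevel versions of the characteristic-component obstruction in [7,8]. The main new results are Theorem 2, parts (c) and (d) of Theorem 3, and Theorem 4.

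## 2 Multilevel MGRIT and weighted-Jacobi

### 2.1 The V-cycle

Consider $\mathbf u'=G\mathbf u+\mathbf g$ on $N$ time points with spacing $\delta_t$. Fix integers $m\ge2$ and $L\ge1$. Level $\ell=0,\dots,L$ keeps every $m^\ell$-th point and uses the propagator $\mathcal R(m^\ell\delta_tG)$. We assume throughout that the stability function $\mathcal R$ is a real rational function with $\mathcal R(z)=1+z+O(z^2)$ and
$$|\mathcal R(z)|<1\quad(\operatorname{Re}z\le0,\ z\ne0),\qquad|\mathcal R(\infty)|<1.\tag{1}$$
Near zero, write
$$\phi(z)=z-\log\mathcal R(z)=\sum_{k\ge p+1}\phi_kz^k,\qquad\phi_{p+1}\ne0 .$$
Then $p$ is the (linear) *order*. The *dispersion order* $q$ is defined by letting $q+1$ be the smallest odd $k$ with $\phi_k\neq0$. It exists because $\mathcal R(z)/\mathcal R(-z)\not\equiv e^{2z}$. If $p$ is even, then $q=p$. If $p$ is odd, then $q>p$, and we set
$$\beta=\frac{p(p+1)}{2(q-p)}.$$
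Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathcal R$ and $m$.

We first replace $\delta_tG$ by a scalar $z$ and put
$$\lambda_\ell=\mathcal R(m^\ell z),\qquad\epsilon_\ell=\lambda_\ell^m-\lambda_{\ell+1}.$$
Sequences on each level are indexed by $\mathbb Z$, and $(Sv)_i=v_{i-1}$. The operator on level $\ell$ is $A_\ell=I-\lambda_\ell S$. Its Schur complement on the C-points is $\hat A_\ell=I-\lambda_\ell^mS$. For $0\le j<m$, injection, ideal restriction, ideal interpolation and the F-point solve are
$$(R_Iv)_i=v_{mi},\qquad(R_\ell v)_i=\sum_{k=0}^{m-1}\lambda_\ell^kv_{mi-k},$$
$$(P_\ell v)_{mi+j}=\lambda_\ell^jv_i,\qquad(F_\ell v)_{mi+j}=\sum_{k=0}^{j-1}\lambda_\ell^kv_{mi+j-k}.$$
They satisfy $R_\ell A_\ell=\hat A_\ell R_I$ and $I-F_\ell A_\ell=P_\ell R_I$.

After an initial F-relaxation, level $\ell<L$ performs $\nu_\ell\ge0$ *sweeps*. A sweep is a C-relaxation with a real weight $\omega_{\ell,i}$, followed by an F-relaxation. This is one weighted-Jacobi step for $\hat A_\ell$ [1], and standard FCF-relaxation is one sweep with weight one. The weights may depend on $L$, but not on $z$ or on the iteration. Define
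$$W_\ell=\prod_{i}(I-\omega_{\ell,i}\hat A_\ell),\qquad Q_\ell=\sum_i\omega_{\ell,i}\prod_{j>i}(I-\omega_{\ell,j}\hat A_\ell),\qquad\Omega_\ell=\sum_i\omega_{\ell,i},$$
so that $Q_\ell\hat A_\ell=I-W_\ell$. We call $\Omega_\ell$ the *total weight* on level $\ell$. The V-cycle applies the approximate inverse $M_0$ given by
$$M_L=A_L^{-1},\qquad M_\ell=F_\ell+P_\ell(Q_\ell+M_{\ell+1}W_\ell)R_\ell.\tag{2}$$

### 2.2 Error propagator and convergence factor

The error propagators $E_\ell=I-M_\ell A_\ell$ satisfy $E_L=0$ and
$$E_\ell=P_\ell(I-M_{\ell+1}\hat A_\ell)W_\ell R_I=P_\ell(E_{\ell+1}+\epsilon_\ell M_{\ell+1}S)W_\ell R_I.\tag{3}$$
Write $E=E_0$. It is strictly lower triangular and commutes with the shift by $m^L$. On $N$ time points, the error propagator is the section $E_{[N]}$ with indices $0,\dots,N-1$.

Because $E_{[N]}$ is nilpotent, the meaningful convergence factor is the one that is uniform in $N$:
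$$\rho(z)=\lim_{k\to\infty}\Big(\sup_N\|E_{[N]}(z)^k\|_\infty\Big)^{1/k},\qquad\rho_*=\sup_{\xi\in\mathbb R}\rho(i\xi).$$
If $\rho(z)>1$, the worst-case error on long time intervals grows geometrically with the iteration number.

Formulas (2) and (3) make sense for arbitrary numbers $\lambda_\ell$. In them, each factor $\lambda_\ell$ comes with a delay of $m^\ell$ fine steps. This gives a *scaling rule*: replacing every $\lambda_\ell$ by $\lambda_\ell\zeta^{m^\ell}$ multiplies entry $(t,t')$ of $E$ by $\zeta^{t-t'}$.

### 2.3 Convergence estimate for weights in $[0,1]$

#### 2.3.1 A multilevel row-sum bound

Suppose that all weights lie in $[0,1]$ and that $\mu_\ell=|\lambda_\ell|<1$ for all $\ell$. The entries of $M_\ell$ are then polynomials in the $\lambda_j$ with nonnegative coefficients. Hence $|M_\ell|$ is bounded entrywise by the operator obtained from (2) with $\mu_j$ in place of $\lambda_j$. Let $s_\ell$ be the row sums of that operator, and let $e_\ell$ be the row sums of $|E_\ell|$.

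For row $mi+j$ on level $\ell$, put
$$t_\ell=\mu_\ell^{\,j}\prod_k\big(1-\omega_{\ell,k}(1-\mu_\ell^m)\big).\tag{4}$$
Equations (2) and (3) give
$$(1-\mu_\ell)s_\ell(mi+j)=1-t_\ell+t_\ell(1-\mu_\ell^m)s_{\ell+1}(i),$$
$$e_\ell(mi+j)\le t_\ell\big(e_{\ell+1}(i)+|\epsilon_\ell|s_{\ell+1}(i)\big).$$
Define
$$\vartheta_0=0,\qquad\vartheta_{\ell+1}=\frac{|\epsilon_\ell|+\vartheta_\ell(1-\mu_\ell^m)}{1-\mu_{\ell+1}},\qquad V_\ell=e_\ell+\vartheta_\ell(1-\mu_\ell)s_\ell .$$
Then $V_\ell(mi+j)\le(1-t_\ell)\vartheta_\ell+t_\ell V_{\ell+1}(i)$, with $V_0=e_0$ and $V_L=\vartheta_L$.

**Theorem 1.** *Let all weights lie in $[0,1]$ and let all $|\lambda_\ell|<1$. Every row sum of $|E|$ is at most a convex combination*
$$\sum_{\ell=0}^L\pi_\ell\vartheta_\ell,\qquad\pi_\ell=t_0\cdots t_{\ell-1}(1-t_\ell),\tag{5}$$
*where $t_L=0$ and the other $t_\ell$ have the form (4).*

*Proof.* Iterate the inequality for $V_\ell$. ∎

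For $L=1$, this recovers the row-sum bound of [3] when the weights are one, and the approximate bound of [1] for weights in $[0,1]$.

#### 2.3.2 Imaginary eigenvalues

The recursion for $\vartheta_\ell$ can be written as
$$\vartheta_{\ell+1}-1=\kappa_\ell(\vartheta_\ell-1)+\gamma_\ell,\qquad\kappa_\ell=\frac{1-\mu_\ell^m}{1-\mu_{\ell+1}},\qquad\gamma_\ell=\frac{|\epsilon_\ell|-(\mu_\ell^m-\mu_{\ell+1})}{1-\mu_{\ell+1}}.\tag{6}$$
Here $\kappa_\ell$ compares the dissipation of two levels, and $\gamma_\ell\ge0$ accounts for their difference in phase.

Let $p$ be odd, let $z=i\xi\ne0$, and put $y_\ell=\min(1,m^\ell|\xi|)$. Assumption (1) gives $\operatorname{Re}\phi(iy)=ay^{p+1}(1+O(y^2))$ with $a>0$, and $cy_\ell^{p+1}\le1-\mu_\ell\le Cy_\ell^{p+1}$.

For small $y_\ell$ we have $\mu_\ell^m-\mu_{\ell+1}\ge cy_\ell^{p+1}$, and the arguments of $\lambda_\ell^m$ and $\lambda_{\ell+1}$ differ by $O(y_\ell^{q+1})$. The latter implies $|\epsilon_\ell|^2-(\mu_\ell^m-\mu_{\ell+1})^2\le Cy_\ell^{2q+2}$. When $y_\ell$ is not small, $\kappa_\ell$ and $\gamma_\ell$ are bounded. Thus, in all cases,
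$$\kappa_\ell=m^{-p}+O(y_\ell^2),\qquad\gamma_\ell\le Cy_\ell^{2(q-p)},\qquad t_\ell\le\exp(-c\,\Omega_\ell y_\ell^{p+1}).\tag{7}$$

**Theorem 2.** *Assume (1), let $p$ be odd, and let $0<\eta<1$. There is $K=K(\mathcal R,m,\eta)$ with the following property. If all weights lie in $[0,1]$ and $\Omega_\ell\ge Km^{\beta\ell}$ for $0\le\ell<L$, then*
$$\|E_{[N]}(z)\|_\infty\le1-(1-\eta)m^{-pL}\qquad\text{for all }N\text{ and }\operatorname{Re}z\le0.$$
*Moreover, for every matrix $G$ that is dissipative, meaning $G+G^*\le0$,*
$$\|E_{[N]}(\delta_tG)^k\|_2\le\sqrt N\,\big(1-(1-\eta)m^{-pL}\big)^k .$$

*Proof.* By the maximum principle, it suffices to treat $z=i\xi\neq0$. We will choose a large number $T$, and then $K\gg T$. Write $o(1)$ for quantities that tend to zero with $T/K$, uniformly in $\xi$, $\ell$ and $L$.

Let $\ell_*$ be the first $\ell<L$ with $Km^{\beta\ell}y_\ell^{p+1}\ge T$, and let $\ell_*=L$ if there is none. Since $2(q-p)=(p+1)p/\beta$, every $\ell<\ell_*$ satisfies
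$$y_\ell^{2(q-p)}\le(T/K)^{p/\beta}m^{-p\ell}.$$
On these levels, the $y_\ell$ form a geometric sequence and $\kappa_\ell\le1$. Therefore (6) and (7) give
$$\vartheta_\ell-1\le-\prod_{j<\ell}\kappa_j+\sum_{j<\ell}\gamma_j\le-(1-o(1))\,m^{-p\ell}\qquad(\ell\le\ell_*).\tag{8}$$

For $K\gg T$ we also have $y_{\ell_*}^{2(q-p)}\le m^{-p\ell_*}$, which is trivial if $\ell_*=0$. Since $y_{\ell+1}\le my_\ell$, it follows from (6) and (7) that
$$\vartheta_\ell-1\le C^{\ell-\ell_*}m^{-p\ell_*}\qquad(\ell>\ell_*).$$
Finally, $t_\ell\le e^{-cT}$ for $\ell\ge\ell_*$. Hence
$$\sum_\ell\pi_\ell(\vartheta_\ell-1)\le-m^{-p\ell_*}\Big[(1-o(1))(1-e^{-cT})-\sum_{j\ge1}(Ce^{-cT})^j\Big].$$
Choosing $T$ and then $K$ makes the bracket at least $1-\eta$. Theorem 1 now gives the first claim.

For the second claim we use the matrix-valued von Neumann inequality [14], transferred to the half-plane by the Cayley transform. It states that if $G$ is dissipative and $X$ is a rational matrix function bounded on $\operatorname{Re}z\le0$, then $\|X(\delta_tG)\|_2\le\sup_{\operatorname{Re}z\le0}\|X(z)\|_2$. Apply it to $X=E_{[N]}^k$, and use $\|X(z)\|_2\le\sqrt N\|X(z)\|_\infty$. ∎

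## 3 Sharpness of the convergence bound

We now allow arbitrary real weights. Two measures of the amount of relaxation will be used:
$$d=1+\sum_{\ell<L}(\nu_\ell+1),\qquad\bar\Omega=\sum_{\ell<L}(1+\Omega_\ell)\,m^{\ell+1-L}.$$
The second is used only for weights in $[0,1]$. In that case $1\le\bar\Omega\le2(1+\max_\ell\Omega_\ell)$.

### 3.1 A characteristic polynomial of low degree

We use the full approximation storage form of the cycle. Starting from $v_0=v$ and $f_0=0$, compute
$$\begin{aligned}v_{\ell+1}&=W_\ell R_Iv_\ell+Q_\ell R_\ell f_\ell,&f_{\ell+1}&=R_\ell f_\ell+\epsilon_\ell Sv_{\ell+1},\\A_Lo_L&=f_L,&o_\ell&=F_\ell f_\ell+P_\ell o_{\ell+1}.\end{aligned}\tag{9}$$
The residuals $r_\ell=f_\ell-A_\ell v_\ell$ satisfy $v_{\ell+1}=R_Iv_\ell+Q_\ell R_\ell r_\ell$ and $r_{\ell+1}=W_\ell R_\ell r_\ell$. Downward induction with (2) gives $o_\ell=v_\ell+M_\ell r_\ell$, and so $o_0=Ev$.

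Let $n=m^L$. Let $E(Z)$ be the $n\times n$ matrix by which (9) acts on sequences with $v_{t-n}=Zv_t$. On the coarsest level, $S$ is then multiplication by $Z$. Define
$$\chi(Z,\tau)=(1-\lambda_LZ)\det\big(I-\tau E(Z)\big).$$

**Lemma 1.**

1. *$\chi$ is a polynomial in $Z,\tau,\lambda_0,\dots,\lambda_L$, of degree at most $d$ in $Z$.*
2. *If $\lambda_\ell$ is given degree $m^\ell$, the coefficient of $Z^k$ is homogeneous of degree $kn$. Also $\chi(0,\tau)=1$.*
3. *If $|\lambda_L|<1$ and $\chi(Z,\tau)=0$ with $|Z|<1$, then $\rho\ge1/|\tau|$.*

*Proof.* Represent sequences on level $\ell$ by their entries $0,\dots,m^{L-\ell}-1$. Write the first equation of (9) as $\nu_\ell$ separate sweeps,
$$u^{(0)}=R_Iv_\ell,\qquad u^{(i)}=(1-\omega_{\ell,i})u^{(i-1)}+\omega_{\ell,i}(\lambda_\ell^mSu^{(i-1)}+R_\ell f_\ell),\qquad v_{\ell+1}=u^{(\nu_\ell)},$$
and close the system with $v_0=\tau o_0$. Eliminating the unknowns in the order of computation shows that the determinant of this system is $\chi$. The variable $Z$ occurs, affinely, in only one row of each sweep, one row of each equation for $f_{\ell+1}$, and the coarsest equation. These are $d$ rows, which proves part 1.

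Homogeneity is the scaling rule. In particular, $\chi(0,\tau)$ does not depend on the $\lambda_\ell$. When all $\lambda_\ell=1$, we have $E(Z)=0$ and $\chi=1-Z$. This proves part 2.

In part 3, $E$ has an eigenvector with eigenvalue $1/\tau$ that is bounded on $t\le0$. Since $E$ is lower triangular and periodic, $\sup_N\|E_{[N]}^k\|_\infty=\|E^k\|_\infty\ge|\tau|^{-k}$. ∎

### 3.2 The principal root

For small $w=nz$, define
$$a_\ell=m^{L-\ell}\phi(m^{\ell-L}w),\qquad b_\ell=a_\ell-a_0,\qquad Z=\exp(a_0-w-\sigma).\tag{10}$$
By the scaling rule, $\chi(Z,\tau)$ equals the value of $\chi$ for $Z=1$ and the multipliers
$$\lambda_\ell=\exp\big(-m^{\ell-L}(\sigma+b_\ell)\big).\tag{11}$$
We may therefore regard $\chi$ as a function of $(\sigma,\tau,b)$, where $b_0=0$ and $b=(b_1,\dots,b_L)\in\mathbb C^L$ is arbitrary. We use the norm $\|b\|=\sum_{\ell<L}|b_{\ell+1}-b_\ell|$.

**Lemma 2.** *For any real weights, there are $r>0$ and a holomorphic function $\Gamma(\tau,b)$ on $|\tau|<3$, $\|b\|<r$, such that $\chi$ vanishes at*
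$$\sigma=(\tau-1)\big(b_L+\Gamma(\tau,b)\big).$$
*The function $\Gamma$ is real at real points, and $|\Gamma|\le\|b\|^2/r$. If all weights lie in $[0,1]$, one can take $r=c/\bar\Omega$.*

*Proof.* First let the weights lie in $[0,1]$. Put $h=|\sigma|+\|b\|$ and assume $\bar\Omega h\le c$. Set $\tilde f_\ell=m^{L-\ell}f_\ell$ and $\tilde R_\ell=R_\ell/m$. With the multipliers (11), the first line of (9) becomes
$$v_{\ell+1}=W_\ell R_Iv_\ell+m^{\ell+1-L}Q_\ell\tilde R_\ell\tilde f_\ell,$$
$$\tilde f_{\ell+1}=\tilde R_\ell\tilde f_\ell+(b_{\ell+1}-b_\ell)(1+O(h))\,Sv_{\ell+1}.$$

Let $n_\ell=(1+\Omega_\ell)m^{\ell+1-L}$, so that $\sum n_\ell=\bar\Omega$. In the maximum norm, each of $W_\ell$, $\tilde R_\ell$ and $P_\ell$ is within $Cn_\ell h$ of a nonnegative matrix with unit row sums. Also $\|m^{\ell+1-L}Q_\ell\|_\infty\le Cn_\ell$. For $\|v\|_\infty=1$, induction on $\ell$ therefore gives
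$$\|v_\ell\|_\infty\le1+C\bar\Omega h\le2,\qquad\|\tilde f_\ell\|_\infty\le C\|b\|.$$
For $v=\mathbf 1$, it gives $v_\ell=\mathbf 1+O(\bar\Omega h)$ and $\tilde f_\ell=b_\ell\mathbf 1+O(\bar\Omega h^2)$.

By the second line of (9),
$$E(1)=E'+(1-\lambda_L)^{-1}\mathbf p\,\varphi .$$
Here $\varphi(v)=f_L$ is a linear functional, $\mathbf p=P_0\cdots P_{L-1}1=\mathbf 1+O(h)$, and $E'v=\sum_{\ell<L}P_0\cdots P_{\ell-1}F_\ell f_\ell$. Both $\varphi$ and $E'$ have norm $O(\|b\|)$. For $|\tau|\le4$, it follows that $\chi$ is the nonzero factor $\det(I-\tau E')$ times
$$1-\lambda_L-\tau\,\varphi\big((I-\tau E')^{-1}\mathbf p\big)=\sigma-(\tau-1)b_L+O(\bar\Omega h^2).$$

Take $r=c/\bar\Omega$, and apply Rouché's theorem on $|\sigma|=6r$ and on $|\sigma|=6\|b\|$. There is a unique root in $|\sigma|<6r$. It is holomorphic in $(\tau,b)$ and equals $(\tau-1)b_L+O(\bar\Omega\|b\|^2)$. By uniqueness it is real at real points.

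If $\sigma=0$ and $b_L\ne0$, then $A_0\mathbf 1=0$ and so $E(1)\mathbf 1=\mathbf 1$. The root is therefore zero at $\tau=1$, for all $b$ by continuity. Dividing by $\tau-1$, applying the maximum principle and decreasing $c$ gives $\Gamma$.

For general real weights, $W_\ell$ still has unit row sums at $h=0$. The same argument applies, with constants that depend on $L$ and the weights. ∎

Now take $w=iy$ with $0<y\le c$. Inserting the series of $\phi$ into (10) gives
$$b_L=\sum_k\phi_kw^k(1-m^{-(k-1)L}),\qquad a_0=\sum_k\phi_kw^km^{-(k-1)L},\tag{12}$$
$$\|b\|\le Cy^{p+1},\qquad\|\operatorname{Im}b\|\le Cy^{q+1},\qquad|\operatorname{Im}b_L|\ge cy^{q+1}.\tag{13}$$
By (10) and Lemma 1, a root $\sigma$ with $\operatorname{Re}\sigma>\operatorname{Re}a_0$ implies $\rho_*\ge1/|\tau|$. The next lemma uses this to limit the frequencies that relaxation may leave almost untouched.

**Lemma 3.** *Let $p$ be odd, $\rho_*\le1$, and $w=iy$ with $0<y\le c$. Suppose that $\chi$ vanishes at $\sigma=(\tau-1)(b_L+\tilde\Gamma(\tau))$, where $\tilde\Gamma$ is holomorphic on $|\tau|<2$ and*
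$$|\tilde\Gamma|\le y^{p+1},\qquad|\operatorname{Im}\tilde\Gamma(1)|\le\tfrac12|\operatorname{Im}b_L|.\tag{14}$$
*Then $y^{-(p+1)}\ge c\,m^{\beta L}$.*

*Proof.* For $\tau=e^{i\theta}$, Cauchy's estimate gives
$$\operatorname{Re}\sigma=-\theta\operatorname{Im}\big(b_L+\tilde\Gamma(1)\big)+O(\theta^2y^{p+1}).$$
By (13) and (14), the choice $\theta=\pm cy^{q-p}$, with the appropriate sign, gives $\operatorname{Re}\sigma\ge cy^{2q+1-p}$.

On the other hand, $\rho_*\le1$ forces $\operatorname{Re}\sigma\le\operatorname{Re}a_0\le Cm^{-pL}y^{p+1}$ for $|\tau|<1$, and hence also for $|\tau|=1$. Thus $y^{2(q-p)}\le Cm^{-pL}$, which is the claim. ∎

### 3.3 Arbitrary real weights

For large weights, the radius $r$ in Lemma 2 may be extremely small. We now show that convergence of the cycle supplies a radius that depends only on the number of sweeps.

**Lemma 4.** *Let $\rho_*\le1$. Then $\Gamma(\tau,b(w))$ extends holomorphically to $|\tau|<3$, $|w|<r_1=c/d^4$. The extension is bounded by $C$ and still gives a root of $\chi$. The constants do not depend on the weights or on $L$.*

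*Proof.* Write
$$\chi=\prod_{j=1}^d(1-x_jZ),\qquad\Theta_k(\tau,w)=\sum_jx_j^k,\qquad-\log\chi=\sum_{k\ge1}\Theta_k\frac{Z^k}{k},$$
where some $x_j$ may vanish. By Lemma 1, $\Theta_k$ is a polynomial of degree at most $km^{L-\ell}$ in $\lambda_\ell$. The same lemma shows that $|x_j|\le1$, and hence $|\Theta_k|\le d$, for imaginary $z$ and $|\tau|\le1$. By the maximum principle, this bound holds for $\operatorname{Re}z\le0$.

*Step 1: crossing the imaginary axis.* We use the Bernstein–Walsh argument. Let $\mathcal D$ be the reduced denominator of $\mathcal R$, and put $\mathcal B(z)=\mathcal D(z)/\mathcal D(-z)$. Both $\mathcal B$ and $\mathcal{RB}$ are bounded and holomorphic for $\operatorname{Re}z\ge0$, and $|\mathcal B|=1$ on the imaginary axis. Hence
$$\Big|\Theta_k\prod_{\ell=0}^L\mathcal B(m^\ell z)^{km^{L-\ell}}\Big|\le d\qquad(\operatorname{Re}z\ge0).$$
Near zero, $|\mathcal B(z)|\ge e^{-C|z|}$. Since $L+1\le d$, we obtain
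$$|\Theta_k(\tau,w)|\le d\,e^{Ckd|w|}\qquad(|w|\le c,\ |\tau|\le1).\tag{15}$$

*Step 2: enlarging the range of $\tau$.* For $|Z|<1$, the matrix $E(Z)$ vanishes at $w=0$. The coefficient of $\tau^j$ in $\Theta_k$ is therefore $O(w^j)$, so $u\mapsto\Theta_k(\tau/u,uw)$ is holomorphic at $u=0$. The maximum principle on $|u|\le4$ extends (15) to $|\tau|\le4$, with new constants.

*Step 3: isolating the root.* Since $\Theta_k(\tau,0)=1$, Schwarz's lemma on $|w|\le c/(kd)$ gives $|\Theta_k-1|\le Ckd^2|w|$. Because $\chi$ has degree at most $d$, it is the Taylor polynomial of degree $d$ of
$$(1-Z)\exp\Big(-\sum_{k\le d}(\Theta_k-1)\frac{Z^k}{k}\Big).$$
For $|w|\le c/d^3$, the absolute values of the coefficients of $\chi-(1-Z)$ thus sum to at most $Cd^3|w|$.

On $|Z-1|=1/d$ we have $|Z|^d\le e$. For $|w|<c/d^4$, Rouché's theorem gives exactly one zero $Z(\tau,w)$ inside this circle. The corresponding $\sigma=a_0-w-\log Z$ is holomorphic and bounded by $C$. For very small $w$ it is the root of Lemma 2, so it vanishes identically at $\tau=1$. The required extension is $\sigma/(\tau-1)-b_L$, which is bounded by the maximum principle. ∎

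### 3.4 Necessary conditions

**Theorem 3.** *Assume (1), and let $L\ge1$ and the real weights be arbitrary. The constants $c>0$ below depend only on $\mathcal R$ and $m$.*

*(a) If $p$ is even, then $\rho_*=\infty$.*

*(b) If $p$ is odd, then $\rho_*\ge1-m^{-pL}$.*

*(c) If $p$ is odd, all weights lie in $[0,1]$ and $\rho_*\le1$, then $\bar\Omega\ge c\,m^{\beta L}$.*

*(d) If $p$ is odd and $\rho_*\le1$, then $d\ge c\,m^{\beta L/(4(p+q+2))}$.*

*Proof.* For (a) and (b), fix $L$, the weights and $\tau$, and let $w=iy\to0$ in Lemma 2. Then $\sigma=(\tau-1)b_L+O(y^{2p+2})$.

(a) Here $\operatorname{Re}b_L$ and $\operatorname{Re}a_0$ are $O(y^{p+2})$, while $|\operatorname{Im}b_L|\ge cy^{p+1}$. For any $t\in(0,1)$, one of $\tau=\pm it$ gives $\operatorname{Re}\sigma>\operatorname{Re}a_0$ for small $y$. Hence $\rho_*\ge1/t$.

(b) Here $\phi_{p+1}w^{p+1}>0$. By (12), every real $\tau<3$ with $\tau(1-m^{-pL})>1$ gives $\operatorname{Re}\sigma>\operatorname{Re}a_0$ for small $y$. Hence $\rho_*\ge1/\tau$.

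(c) Choose $y^{p+1}=\eta/\bar\Omega$, with a small constant $\eta>0$. Lemma 2 and (13) give $|\Gamma|\le C\eta y^{p+1}$. Since $\Gamma(1,\operatorname{Re}b)$ is real, Cauchy's estimate in the ball of radius $2\|b\|$ gives
$$|\operatorname{Im}\Gamma(1,b)|\le C\bar\Omega\,\|b\|\,\|\operatorname{Im}b\|\le C\eta y^{q+1}.$$
Thus (14) holds for small $\eta$, and Lemma 3 applies.

(d) Let $\tilde\Gamma(\tau,w)$ be the extension from Lemma 4. Near $w=0$ we have $b(w)=O(w^{p+1})$ and $b(w)-b(-w)=O(w^{q+1})$, and $\Gamma$ vanishes to second order in $b$. So $\tilde\Gamma$ vanishes to order at least $2p+2$ in $w$, and its odd part vanishes to order at least $p+q+2$.

The Taylor coefficients of $\tilde\Gamma(1,\cdot)$ are real, so only the odd part contributes to $\operatorname{Im}\tilde\Gamma(1,iy)$. Schwarz's lemma gives
$$|\tilde\Gamma(\tau,iy)|\le C(y/r_1)^{2p+2},\qquad|\operatorname{Im}\tilde\Gamma(1,iy)|\le C(y/r_1)^{p+q+2}.$$
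Thus (14) holds for $y^{p+1}=\eta\,r_1^{p+q+2}$ with a small constant $\eta$. Lemma 3 gives $d^{4(p+q+2)}\ge c\,m^{\beta L}$. ∎

**Remark.** Parts (b) and (c) show that both the convergence factor and the exponent $\beta$ in Theorem 2 are sharp, the former up to the arbitrarily small $\eta$. By parts (a) and (d), if the number of sweeps grows at most polynomially in $L$, then $\rho_*>1$ for all large $L$, however the weights are tuned.

## 4 Results

### 4.1 Runge–Kutta schemes

Table 1 lists the four schemes considered in [1]. Each satisfies (1), and $p$ and $q$ are read from the series of $\log\mathcal R$.

| Scheme | $p$ | $q$ | $\beta$ | Infimum of $\rho_*$ over all relaxations |
|---|---|---|---|---|
| Backward Euler | 1 | 2 | 1 | $1-m^{-L}$ |
| SDIRK-22 | 2 | 2 | – | $\infty$ |
| SDIRK-23 | 3 | 4 | 6 | $1-m^{-3L}$ |
| SDIRK-33 | 3 | 4 | 6 | $1-m^{-3L}$ |

*Table 1. Consequences of Theorems 2 and 3.*

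Under (1), the possibility of convergence on the imaginary axis thus depends only on the parity of the order. The L-stable SDIRK-22 scheme always fails, while SDIRK-23, which is not L-stable, converges with enough sweeps. For SDIRK-33 with two levels and $m=2$, no weights give a factor below $7/8$. This agrees with the slow convergence indicated by the plots in [1].

### 4.2 Backward Euler with factor-two coarsening

In this case the constants can be made explicit.

**Corollary 1.** *Use backward Euler, $m=2$, and $\nu_\ell\ge2^{\ell+1}$ unweighted sweeps. Then $\|E_{[N]}(z)\|_\infty\le1-2^{-L}$ for all $N$ and $\operatorname{Re}z\le0$. Hence $\rho_*=1-2^{-L}$, and no choice of real weights gives a smaller value.*

*Proof.* It again suffices to take $z=i\xi\ne0$. On level $\ell$, put $y=2^\ell|\xi|$ and $x=\sqrt{1+4y^2}$. Then
$$\kappa_\ell=\frac{x(x+1)}{x^2+3}\in\big[\tfrac12,\tfrac12+y^2\big],\qquad\gamma_\ell=\frac{2(x-1)}{x^2+3}\le y^2,\qquad t_\ell\le\frac1{1+2^{\ell+1}y^2}.$$
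Let $U_\ell=(1-\vartheta_\ell)t_0\cdots t_{\ell-1}$. Since $t_\ell\kappa_\ell\le\frac12$ and $t_\ell(\kappa_\ell+\gamma_\ell)\le1$, induction in (6) gives $-1\le U_\ell\le2^{-\ell}$.

Summation by parts turns (5) into $\sum_{\ell<L}(\vartheta_{\ell+1}-\vartheta_\ell)t_0\cdots t_\ell$. Term $\ell$ of this sum is at most
$$t_\ell\big[(1-\kappa_\ell)U_\ell+\gamma_\ell\big].$$
If $\kappa_\ell\le1$, the bracket is at most $2^{-\ell-1}+y^2$. If $\kappa_\ell>1$, then $y^2>2$, and the bracket is at most $(3x-5)/(x^2+3)<1<y^2$. In both cases the term is at most $2^{-\ell-1}$. Summing gives the upper bound, and Theorem 3(b) gives the lower bound. ∎

### 4.3 Parallel speedup for dissipative operators

The iteration bound from Theorem 2 grows like $m^{pL}$, so it gives no speedup if the coarsest grid is solved sequentially. With enough relaxation, that solve can be omitted.

**Corollary 2.** *Assume (1), let $p$ be odd, and let $N\ge2$. Take $L=\lceil\log_mN/(\beta+p+1)\rceil$, use $\lceil Km^{\beta\ell}\rceil$ unweighted sweeps on level $\ell$, and replace $A_L$ by the identity. If $K=K(\mathcal R,m)$ is large enough, every dissipative $G$ satisfies*
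$$\|E_{[N]}(\delta_tG)^k\|_2\le e\sqrt N\,(1-cm^{-pL})^k.$$
*With $N$ processors, reducing the error by a factor $\mathrm{tol}<1$ therefore takes*
$$O\big(N^{1-1/(\beta+p+1)}\log(N/\mathrm{tol})\big)$$
*sequential time-steps. For backward Euler, the exponent is $2/3$.*

*Proof.* Set $\lambda_L=0$ and apply the scaling rule with $\zeta=e^{-1/N}$. This changes the norm of each $E_{[N]}^k$ by at most a factor $e$. We repeat the proof of Theorem 2 for the scaled multipliers, with the same $y_\ell$ and $\ell_*$.

For $\ell\le L-2$, scaling moves $\kappa_\ell$ towards one and decreases $\gamma_\ell$. On the last level, $\kappa_{L-1}\le1$ and $\gamma_{L-1}=0$. If $\ell_*<L$, the earlier proof applies unchanged.

If $\ell_*=L$, put $\alpha=\kappa_0\cdots\kappa_{L-2}\ge cm^{-pL}$. The first inequality in (8) gives
$$\sum_\ell\pi_\ell(\vartheta_\ell-1)\le-(1-t_{L-1})\alpha+o(1)\,m^{-pL}.$$
Here $1-t_{L-1}\ge\frac12\min\{1,\nu_{L-1}(1-\mu_{L-1}^m)\}$. Also,
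$$\alpha(1-\mu_{L-1}^m)=(1-\mu_0)\prod_{\ell<L}\frac{1-\mu_\ell^m}{1-\mu_\ell}\ge\frac{m^L}{2N}\prod_{\ell<L}\mu_\ell^m\ge\frac{c\,m^L}N.$$
Since $\nu_{L-1}m^L/N\ge cm^{-pL}$, every row sum is at most $1-cm^{-pL}$ for large $K$.

The maximum principle and von Neumann's inequality give the stated bound. Each cycle takes $O(m^{\beta L})$ sequential time-steps, which gives the count. ∎

This is a bound on sequential steps only. The total work exceeds that of sequential time-stepping.

### 4.4 The fully coarsened V-cycle for advection

Theorem 3 fixes $L$ and lets $N$ grow. The multilevel experiments in [1] instead coarsen until only a few points remain. For the standard method, the instability persists in that setting, although its two-level convergence factor is $1/2$.

**Theorem 4.** *Use backward Euler, $m=2$, and unweighted FCF-relaxation on every level. For every $\xi_0>0$, there are an interval $\mathcal I\subset(0,\xi_0)$ of positive length and constants $c_0>0$, $L_0$, $N_0$ with the following property. For all $\xi\in\mathcal I$, $L\ge L_0$ and $N\ge N_0$,*
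$$\|E_{[N]}(i\xi)^k\|_\infty\ge e^{c_0N}\qquad\text{for some }k\ge c_0N.$$

The proof is in Appendix A.

Consider periodic advection with central differences at a fixed CFL number, as in Table 4 of [1]. The matrix $\delta_tG$ is normal, and under refinement its eigenvalues become dense in a segment of the imaginary axis around zero. Theorem 4 therefore applies on all sufficiently fine grids. The worst-case iteration count is then proportional to $N$, and some initial errors grow exponentially in $N$ before finite termination removes them. This statement is asymptotic, and we make no claim about the grid size at which the growth becomes visible.

## 5 Conclusions

For rediscretized Runge–Kutta schemes satisfying (1), relaxation with real scalar weights can make the MGRIT V-cycle converge on the imaginary axis exactly when the order is odd. For weights in $[0,1]$, the required total weight grows with the level like $m^{\beta\ell}$. Arbitrary real weights cannot avoid exponential growth in the number of sweeps.

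Two questions remain open. The exponent in Theorem 3(d) is smaller than $\beta$, so we have not excluded that over-relaxation lowers the growth rate. Theorem 4 covers only unweighted FCF-relaxation with backward Euler and $m=2$, and we have not proved its analogue for other weights.

## Appendix A. Proof of Theorem 4

Let $J\ge4$ and $L\ge J$, and first take $\xi=2^{-J}$. Constants in this appendix do not depend on $J$ or $L$ until $J$ is fixed at the end. Apply the scaling rule with $\zeta=e^{-i\xi}$, which preserves norms. With $y=y_\ell=2^\ell\xi$, we then have $Q_\ell=I$ and $W_\ell=u_\ell S$, where
$$u_\ell=\frac{e^{-2iy}}{(1-iy)^2},\qquad\epsilon_\ell=\frac{y^2u_\ell}{1-2iy}.$$

### A.1 A series for the inverse of the cycle

Put $D_\ell=M_\ell^{-1}-A_\ell$, so that $E_\ell=M_\ell D_\ell$ and $D_L=0$. Put $B_\ell=\epsilon_\ell S+D_{\ell+1}$. Equations (2) and (3) give
$$M_\ell R_I^T=P_\ell M_{\ell+1}(I+B_\ell),\qquad E_\ell=P_\ell M_{\ell+1}B_\ell W_\ell R_I.$$
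Hence $D_\ell=R_I^TX_\ell R_I$, with $X_\ell=(I+B_\ell)^{-1}B_\ell W_\ell$. All the inverses exist as unit lower triangular matrices.

Define power series in $S$ by $\psi_0=0$ and
$$g_\ell=1+u_\ell S\psi_\ell,\qquad\Delta_\ell=1+\epsilon_\ell Sg_\ell,\qquad\psi_{\ell+1}=R_I(g_\ell/\Delta_\ell)R_I^T .$$
The last operation keeps the even-numbered coefficients. Let
$$Y_\ell=(I+X_\ell\psi_\ell)^{-1}X_\ell=(I+B_\ell g_\ell)^{-1}B_\ell W_\ell,\qquad X_L=Y_L=0.$$
Then
$$Y_\ell=\Big(\frac{\epsilon_\ell S}{\Delta_\ell}+\frac1{\Delta_\ell}R_I^TY_{\ell+1}R_I\frac1{\Delta_\ell}\Big)u_\ell S.\tag{A1}$$
To check (A1), multiply the bracket on the left by $I+B_\ell g_\ell=\Delta_\ell+R_I^TX_{\ell+1}R_Ig_\ell$. The result is $B_\ell$.

Since $D_0=R_I^TY_0R_I$, unrolling (A1) gives $D_0=\sum_{\ell<L}D^{(\ell)}$, where $D^{(\ell)}$ has period $2^{\ell+1}$. The entries in one period of rows of $D^{(\ell)}$ sum to
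$$\frac{\epsilon_\ell u_\ell}{\Delta_\ell(1)}\,\Pi_\ell,\qquad\Pi_\ell=\prod_{j<\ell}\frac{u_j}{\Delta_j(1)^2}.$$
The mean sum of the entries of $D_0$ per $2^J$ rows is therefore
$$\delta=\sum_{\ell<L}T_\ell,\qquad T_\ell=2^{J-\ell-1}\frac{\epsilon_\ell u_\ell}{\Delta_\ell(1)}\,\Pi_\ell .$$

### A.2 The mean is not real

Use the algebra norm $\|\sum c_kS^k\|=\sum|c_k|\,1.01^k$. The constant term of $\psi_\ell$ is one for $\ell\ge1$. Let $h_\ell$ bound the norm of the nonconstant part of $\psi_\ell$. Then
$$\|g_\ell\|\le\bar g_\ell:=1+1.01|u_\ell|(1+h_\ell),\qquad\|\Delta_\ell-1\|\le x_\ell:=1.01|\epsilon_\ell|\bar g_\ell .$$
Writing $g_\ell/\Delta_\ell=g_\ell-g_\ell(\Delta_\ell-1)/\Delta_\ell$ shows that we may take any
$$h_{\ell+1}\ge|u_\ell|h_\ell+\frac{\bar g_\ell x_\ell}{1-x_\ell}.\tag{A2}$$
For $\ell\ge1$, we also have
$$|\Delta_\ell(1)-1-\epsilon_\ell(1+u_\ell)|\le|\epsilon_\ell u_\ell|h_\ell.\tag{A3}$$

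*Fine levels.* Induction in (A2) gives $h_\ell=1.5y^2$ for $y\le1/8$, with $x_\ell\le2.04y^2$ for $y\le1/16$. Since $|\log u_\ell|\le y^2$, it follows that $|\log\Pi_\ell|\le1.71y^2$ for $y\le1/8$.

For $y\le1/16$, we have $1.9y\le\arg\epsilon_\ell\le2y$, and the other factors of $T_\ell$ change the argument by at most $5y^2$. Thus $\operatorname{Im}T_\ell>0$ on these levels.

*Remaining levels.* Evaluating (A2), (A3) and $\Pi_{\ell+1}=\Pi_\ell u_\ell/\Delta_\ell(1)^2$ in turn gives Table 2. All entries are rounded outward.

| $y$ | $h_\ell$ | Centre of $\Delta_\ell(1)$ | Radius | $\lvert\Pi_\ell\rvert$ | $\lvert\arg\Pi_\ell\rvert\le$ | $\operatorname{Im}T_\ell\ge$ |
|---|---|---|---|---|---|---|
| $1/8$ | 0.024 | $1.029+0.007i$ | 0.001 | $[0.973,1.028]$ | 0.027 | 0.011 |
| $1/4$ | 0.09 | $1.092+0.044i$ | 0.005 | $[0.90,0.96]$ | 0.045 | 0.028 |
| $1/2$ | 0.34 | $1.198+0.160i$ | 0.039 | $[0.70,0.77]$ | 0.15 | 0.020 |
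| $1$ | 1.2 | $1.283+0.168i$ | 0.135 | $\le0.46$ | – | $-0.023$ |
| $\ge2$ | 2.6 | $1$ | 0.34 | $\le0.18$ | – | $-0.004$ in total |

*Table 2. Enclosures for the terms of $\delta$.*

For the last row, $|u_\ell|\le0.2$ and $|\epsilon_\ell|\le0.1941$. Hence $h_\ell=2.6$ gives $x_\ell<0.339$ and is preserved by (A2). The bound for $|T_\ell|$ is $0.0027$ at $y=2$, and it is multiplied by at most $0.23$ on each further level.

Adding the last column gives $\operatorname{Im}\delta>0.03$. The inductions on the fine and coarse levels hold with room to spare, and only four other levels are involved. By continuity, there is $\eta>0$, independent of $J$ and $L$, such that
$$\operatorname{Im}\delta\ge0.02\qquad\text{for }\xi\in\mathcal I=[(1-\eta)2^{-J},\,2^{-J}].$$

On $\mathcal I$, the same estimates control the size of $D_0$. The moduli of the entries in one period of rows of $D^{(\ell)}$ sum to at most $C\min(y_\ell^2,y_\ell^{-1})$. If each entry is weighted by its delay $t-t'$, the bound gains a factor $C2^\ell$. This is because delays add across the factors in (A1), and $\|1/\Delta_j\|\le2$ in the exponentially weighted norm.

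Summing over $\ell$ gives three facts about any $H2^J$ consecutive rows of $D_0$, where $H\ge1$ is an integer:

1. The entries sum to $H\delta+O(1)$, and $|\delta|\le C$.
2. Their moduli sum to at most $CH$.
3. The moduli of the entries with delay greater than $H2^J$ sum to at most $C$.

### A.3 Exponential growth

Choose a large integer $H$, and then $J$ with $2^J\ge H^3$ and $2^{-J}<\xi_0$. Put $\tau=\exp(-i/H^2)$. Define $v_t=1$ for $t<0$, and
$$v_t=\lambda_0v_{t-1}-(1-\tau)(D_0v)_t\qquad(t\ge0).\tag{A4}$$
The scaled multiplier satisfies $|\lambda_0-1|\le4^{-J}$.

Let $k_j=jH2^J-1$ and $\mathcal M_j=\sup_{t\le k_j}|v_t|$. By fact 2, the variation of $v$ on $[k_j,k_{j+1}]$ is at most $C\mathcal M_{j+1}/H$. For large $H$, it follows that $\mathcal M_{j+1}\le2\mathcal M_j$, and that the variation on $[k_{j-1},k_{j+1}]$ is at most $C\mathcal M_j/H$.

Now sum (A4) over $k_j<t\le k_{j+1}$, and replace $v$ by $v_{k_j}$ in the term $D_0v$. Facts 1–3 give
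$$v_{k_{j+1}}=\Big(1-\frac{i\delta}H\Big)v_{k_j}+O\Big(\frac{\mathcal M_j}{H^2}\Big).$$
Suppose that $|v_{k_j}|\ge\mathcal M_j/2$, as holds for $j=0$. For large $H$, we obtain $|v_{k_{j+1}}|\ge(1+0.01/H)|v_{k_j}|$, and
$$\mathcal M_{j+1}\le\max\{\mathcal M_j,\ |v_{k_j}|+C\mathcal M_j/H\}\le2|v_{k_{j+1}}|.$$
By induction, $v$ grows exponentially, at a rate independent of $L$ and of $\xi\in\mathcal I$.

With $H$ and $J$ now fixed, $\|M_0\|_\infty$ and $\|E\|_\infty$ are bounded uniformly in $L$. Indeed, (2) gives $\|M_\ell\|_\infty\le3+2|u_\ell|\|M_{\ell+1}\|_\infty$, while $\|M_L\|_\infty\le C$ and $2|u_\ell|<1/2$ for $\ell>J$.

Since $I-\tau E=M_0(A_0+(1-\tau)D_0)$, equation (A4) shows that $I-\tau E_{[N]}$ maps $(v_0,\dots,v_{N-1})$ to a vector of bounded norm. Therefore
$$(I-\tau E_{[N]})^{-1}=\sum_{k<N}\tau^kE_{[N]}^k$$
has norm exponentially large in $N$. As $|\tau|=1$, one of the powers $E_{[N]}^k$ is exponentially large. Since $\|E\|_\infty$ is bounded, that $k$ is at least a fixed multiple of $N$. This proves Theorem 4 with $L_0=J$. ∎

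## References

1. M. Sugiyama, J. B. Schroder, B. S. Southworth, S. Friedhoff. Weighted relaxation for multigrid reduction in time. arXiv:2107.02290.
2. R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan, J. B. Schroder. Parallel time integration with multigrid. *SIAM J. Sci. Comput.* 36 (2014).
3. V. A. Dobrev, Tz. Kolev, N. A. Petersson, J. B. Schroder. Two-level convergence theory for multigrid reduction in time (MGRIT). *SIAM J. Sci. Comput.* 39 (2017).
4. B. S. Southworth. Necessary conditions and tight two-level convergence bounds for Parareal and multigrid reduction in time. arXiv:1810.07292.
5. M. J. Gander, S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM J. Sci. Comput.* 29 (2007).
6. S. Friedhoff, B. S. Southworth. On "optimal" $h$-independent convergence of Parareal and MGRIT using Runge–Kutta time integration. arXiv:1906.06672.
7. H. De Sterck, S. Friedhoff, O. A. Krzysik, S. P. MacLachlan. Multigrid reduction-in-time convergence for advection problems: a Fourier analysis perspective. arXiv:2208.01526.
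8. H. De Sterck, R. D. Falgout, O. A. Krzysik, J. B. Schroder. Efficient multigrid reduction-in-time for method-of-lines discretizations of linear advection. arXiv:2209.06916.
9. I. Yavneh. Coarse-grid correction for nonelliptic and singular perturbation problems. *SIAM J. Sci. Comput.* 19 (1998).
10. A. Hessenthaler, B. S. Southworth, D. Nordsletten, O. Röhrle, R. D. Falgout, J. B. Schroder. Multilevel convergence analysis of multigrid-reduction-in-time. arXiv:1812.11508.
11. J. H. Bramble, J. E. Pasciak. New convergence estimates for multigrid algorithms. *Math. Comp.* 49 (1987).
12. M. J. Gander, F. Kwok, H. Zhang. Multigrid interpretations of the parareal algorithm leading to an overlapping variant and MGRIT. *Comput. Vis. Sci.* 19 (2018).
13. J. Hahne, B. S. Southworth, S. Friedhoff. Asynchronous truncated multigrid-reduction-in-time. *SIAM J. Sci. Comput.* 45 (2023).
14. V. Paulsen. *Completely Bounded Maps and Operator Algebras.* Cambridge University Press, 2002.
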